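# An Exact Reduction and Complete Algorithms for Identifying Causal Effects Under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal effect identification when some variables are unknown functions of their parents. Chen and Darwiche reduced this problem to one without functional variables, provided the only positivity assumption is that each treatment has a positive marginal. We extend their reduction to all *proper* positivity constraints. These include every consistent constraint on a marginal and every consistent constraint that conditions on non-descendants. The reduction can fail for improper constraints. We then give two complete, polynomial-time tests that allow any variables to be functional, including treatments and outcomes. The first decides identifiability under given constraints that follow a topological order. The second decides whether any proper constraints suffice, and finds such constraints when they exist.

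## 1 Introduction

A causal effect describes how an outcome responds when other variables are set by intervention, as in the question "how likely is a student to graduate if awarded a scholarship?" Experiments answer such questions directly but are often out of reach. One would therefore like to answer them from observational data and a causal graph [Pearl, 2009].

Formally, the effect $\Pr_{\mathbf x}(\mathbf Y)$ of treatments $\mathbf X$ on outcomes $\mathbf Y$ is *identifiable* if the graph and the distribution $\Pr(\mathbf V)$ of the observed variables determine it. Under strict positivity, $\Pr(\mathbf V)>0$, this can be decided in polynomial time [Tian and Pearl, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2006]. Kivva et al. [2022] showed that such methods can be unsound without positivity, and Hwang et al. [2024] derived weaker positivity conditions that license an identifying formula.

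Another line of work asks what can be gained from knowledge beyond the graph, such as context-specific independence [Tikka et al., 2019; Chen and Darwiche, 2025]. Chen and Darwiche [2024a] considered the knowledge that some variables are *functional*, that is, determined by their parents through unknown functions. They called the resulting problem *F-identifiability* and gave two methods for it.

Their first method eliminates functional variables from the graph. It does not cover a functional variable with observed parents that is a treatment, is an outcome, or occurs in a positivity constraint. Their second method (Theorem 18 in the arXiv version, whose numbering we use) covers all functional variables. It reduces F-identifiability to identifiability by treating as observed whatever the observed variables determine. This reduction is shown to be exact only for the constraints $\{\Pr(X)>0: X\in\mathbf X\}$, and no algorithm is given for the reduced problem. A later method based on arithmetic circuits also handles functional variables, but is proved complete only for classical identifiability [Chen and Darwiche, 2024b].

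Our main result extends the reduction to all proper positivity constraints. It shows that functional dependencies then act in exactly two ways: they enlarge the set of observed variables, and they strengthen the positivity constraints in an explicit manner. From the reduction we obtain complete algorithms for F-identifiability. One of them operates under the strongest proper assumption, so it plays the role that the ID algorithm plays under strict positivity.

Section 2 reviews the background. Section 3 introduces proper constraints, Section 4 presents the reduction, and Section 5 presents the algorithms. We conclude in Section 6. All proofs are in the Appendix.

## 2 Technical Preliminaries

Variables are written in uppercase and their states in lowercase, with boldface for sets. Every variable has finitely many states, and observed variables have at least two.

### 2.1 Functional Identifiability

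A causal Bayesian network (BN) on a DAG $G$ has a conditional probability table (CPT) $f_N$ for each variable $N$. The intervention $do(\mathbf x)$ replaces the CPTs of $\mathbf X$ by point masses and yields the distribution $\Pr_{\mathbf x}$. We fix observed variables $\mathbf V$, disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$, and a set $\mathbf W$ of non-root variables called *functional*. A *functional BN* is one in which the CPTs of $\mathbf W$ contain only zeros and ones. As in Chen and Darwiche [2024a], the graph does not fix the states of variables.

A *positivity constraint* $\Pr(\mathbf S\mid\mathbf Z)>0$, for disjoint $\mathbf S,\mathbf Z\subseteq\mathbf V$, requires $\Pr(\mathbf s,\mathbf z)>0$ for all $\mathbf s$ whenever $\Pr(\mathbf z)>0$. It is *marginal* if $\mathbf Z=\emptyset$. A set $\mathcal C$ of constraints is *consistent* if some functional BN satisfies it.

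**Definition 1** (Chen and Darwiche, 2024a). The effect of $\mathbf X$ on $\mathbf Y$ is *F-identifiable* wrt $\langle G,\mathbf V,\mathcal C,\mathbf W\rangle$ if any two functional BNs that satisfy $\mathcal C$ and agree on $\Pr(\mathbf V)$ also agree on every $\Pr_{\mathbf x}(\mathbf y)$. When $\mathbf W=\emptyset$, we say *identifiable* wrt $\langle G,\mathbf V,\mathcal C\rangle$.

If $S_1,\dots,S_k$ lists $\mathbf S$ in topological order, then $\Pr(\mathbf S\mid\mathbf Z)>0$ is equivalent to its *pieces* $\Pr(S_i\mid\mathbf Z,S_1,\dots,S_{i-1})>0$. We identify a constraint with its pieces, so it suffices to discuss constraints $\Pr(S\mid\mathbf Z)>0$ on a single variable.

Such a constraint is *forward* if $\mathbf Z$ contains no descendant of $S$. A set of constraints is *sequential* if a single topological order places $\mathbf Z$ before $S$ in all of them. Sequential constraints are forward, and every set of marginal constraints is sequential.

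### 2.2 Projections and C-Factors

Let $\mathbf O$ be a set of variables regarded as observed, and let $\mathbf U$ be the rest. The *projection* of $G$ on $\mathbf O$ [Verma, 1993] has an edge $N\to N'$ if $G$ has a directed path from $N$ to $N'$ whose internal nodes are in $\mathbf U$. It has an edge $N\leftrightarrow N'$ if some $U\in\mathbf U$ has such paths to both.

For $\mathbf T\subseteq\mathbf O$, let $\mathrm{fa}(\mathbf T)$ consist of $\mathbf T$ and its parents in the projection. The *c-components* of $\mathbf T$ are its connected components under the bidirected edges within $\mathbf T$. The *c-factor* of $\mathbf T$ is the function $Q[\mathbf T](\mathbf o)=\sum_{\mathbf u}\prod_{N\in\mathbf T\cup\mathbf U}f_N$ [Tian and Pearl, 2003].

The following standard facts come from manipulating this sum. They involve no division and need no positivity.

- **(Q1)** $Q[\mathbf T]$ depends only on the states of $\mathrm{fa}(\mathbf T)$.
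- **(Q2)** If $\mathbf T'\subseteq\mathbf T$, then $Q[\mathbf T']\ge Q[\mathbf T]$.
- **(Q3)** If $S\in\mathbf T$ has no child in $\mathbf T$, then $Q[\mathbf T\setminus\{S\}]=\sum_s Q[\mathbf T]$. In particular, $Q[\mathbf I]=\Pr(\mathbf I)$ for every prefix $\mathbf I$ of a topological order of $\mathbf O$.
- **(Q4)** If $\mathbf K$ is a union of c-components of $\mathbf T$, then $Q[\mathbf T]=Q[\mathbf K]\,Q[\mathbf T\setminus\mathbf K]$.
- **(Q5)** $\Pr_{\mathbf x}(\mathbf y)=\sum_{\mathbf A\setminus\mathbf Y}Q[\mathbf A]$, where $\mathbf A$ consists of $\mathbf Y$ and its ancestors in the projection with $\mathbf X$ deleted.

## 3 Proper Positivity Constraints

Strict positivity is impossible once an observed variable is a function of other observed variables. We first determine how much positivity can still be assumed, using the closure operation that underlies D-separation [Geiger et al., 1990].

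**Definition 2.** The *closure* $\overline{\mathbf Z}$ is the smallest superset of $\mathbf Z$ that contains a functional variable whenever it contains all of its parents. We write $\det(\mathbf Z)$ for the functional variables whose parents all lie in $\overline{\mathbf Z}$. The *base* of $\mathbf Z$ is $\mathbf Z^\circ=\mathbf Z\setminus\det(\mathbf Z)$, and $\mathbf Z$ is *free* if $\mathbf Z^\circ=\mathbf Z$.

Thus $\overline{\mathbf Z}$ is the disjoint union of $\mathbf Z^\circ$ and $\det(\mathbf Z)$. In a functional BN, all of $\overline{\mathbf Z}$ is a function of $\mathbf Z^\circ$.

**Definition 3.** A constraint $\Pr(S\mid\mathbf Z)>0$ is *proper* if $\mathbf Z^\circ\cup\{S\}$ is free. *Full positivity* is the set of constraints $\mathcal C^\star=\{\Pr(\mathbf S)>0:\mathbf S\subseteq\mathbf V\text{ is free}\}$.

Suppose $M$ is a function of two roots $A$ and $B$. Then $\Pr(M\mid A)>0$ and $\Pr(A\mid M)>0$ are proper. The constraint $\Pr(M\mid A,B)>0$ is improper and cannot be satisfied. The constraint $\Pr(A\mid B,M)>0$ is also improper, and can be satisfied only if $M$ ignores $A$ at every possible state of $B$.

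**Proposition 4.**

1. Every set of proper constraints is consistent.
2. A forward constraint is consistent iff it is proper. A marginal constraint $\Pr(\mathbf S)>0$ is consistent iff $\mathbf S$ is free.
3. In functional BNs, $\mathcal C^\star$ implies every proper constraint and contradicts every improper one.

Hence all consistent marginal constraints can be assumed at once, and the proper constraints are exactly those compatible with doing so. Full positivity is strict positivity when $\mathbf W=\emptyset$.

## 4 Reducing Functional Identifiability to Identifiability

Consider the graph of Chen and Darwiche [2024a, Figure 3], with edges $A\to B$, $B\to X$, $B\to Y$ and $X\to Y$, where $B$ is hidden and functional. Under $\Pr(X\mid A)>0$, the effect of $X$ on $Y$ is F-identifiable by adjusting for $A$.

Now declare $B$ observed, forget that it is functional, and keep the constraint. The effect becomes unidentifiable: if $B$ is a fair coin and $X=B$, the mechanisms $Y=X$ and $Y=B$ cannot be told apart. What was lost is that the original constraint implied $\Pr(X\mid A,B)>0$. An exact reduction must therefore transform the constraints too.

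**Definition 5.** Let $\Pr(S\mid\mathbf Z)>0$ be proper. List $\det(\mathbf Z\cup\{S\})\setminus\det(\mathbf Z)$ in topological order as $D_1,\dots,D_m$, and let $\mathbf Z_i=\overline{\mathbf Z}\cup\{S,D_1,\dots,D_{i-1}\}$. The *closure* of the constraint consists of two conditions:

- **(i)** $\Pr(S\mid\overline{\mathbf Z})>0$.
- **(ii)** For each $i$, $\Pr(d_i\mid\mathbf z_i)>0$ whenever $\Pr(\mathbf z_i)>0$ and $\Pr(d_i\mid\mathbf p_i)>0$, where $\mathbf p_i$ is the state of the parents of $D_i$ in $\mathbf z_i$.

We write $\overline{\mathcal C}$ for the closures of the constraints in $\mathcal C$.

Both conditions concern only the support of $\Pr(\overline{\mathbf V})$, and both hold when this distribution is strictly positive. In particular, neither forces a variable to be functional. Definition 1 applies to them without change. We can now state our main result.

**Theorem 6.** Let $\mathcal C$ be any set of proper constraints. The effect of $\mathbf X$ on $\mathbf Y$ is F-identifiable wrt $\langle G,\mathbf V,\mathcal C,\mathbf W\rangle$ iff it is identifiable wrt $\langle G,\overline{\mathbf V},\overline{\mathcal C}\rangle$. For a forward constraint, condition (ii) holds in every BN, so its closure is just $\Pr(S\mid\overline{\mathbf Z})>0$.

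For $\mathcal C=\{\Pr(X)>0:X\in\mathbf X\}$ we have $\overline{\mathcal C}=\mathcal C$, which gives Theorem 18 of Chen and Darwiche [2024a]. If every functional variable has a hidden parent, then $\det(\mathbf V)=\emptyset$. All constraints are then proper and both closures are trivial, which gives their Theorem 17.

The hard direction turns two arbitrary BNs into functional ones. Chen and Darwiche do this by storing the noise of a variable in one of its parents. That parent then reveals the noise, which can violate a constraint that mentions both variables.

We instead split the noise into additive shares, as in secret sharing [Karnin et al., 1983], and send one share along each functional path into the variable. A set of variables that misses one such path leaves every value of the noise possible. States indexed by paths appear in their proof of Proposition 25, where they produce a single BN that witnesses consistency. Here they must simulate two given BNs, both before and after intervention.

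The assumption of properness cannot be dropped, however the closure is defined.

**Proposition 7.** There is a causal effect that is F-identifiable under a consistent improper constraint, but is not identifiable wrt $\langle G,\overline{\mathbf V},\mathcal C'\rangle$ for any conditions $\mathcal C'$ that follow from strict positivity.

## 5 Complete Algorithms for Functional Identifiability

In this section, parents, children and c-components refer to the projection of $G$ on $\mathbf O=\overline{\mathbf V}$, and $\mathbf A$ is the set in (Q5).

### 5.1 Identification Under Given Constraints

Let $\mathcal C$ be sequential, and fix an order that witnesses this. For a constraint $\Pr(S\mid\mathbf Z)>0$, let $\mathbf Z^+$ be the members of $\overline{\mathbf Z}$ that precede $S$. The *boundary* of $\mathbf K$ in a set $\mathbf T\supseteq\mathbf K$ is $\partial\mathbf K=\mathrm{fa}(\mathbf K)\cap\mathrm{fa}(\mathbf T\setminus\mathbf K)$.

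**Definition 8.** Let $\mathbf C$ be a c-component of $\mathbf A$. *Pruning for* $\mathbf C$ starts from $\mathbf T=\mathbf O$ and applies the following rules, in any order, until neither applies.

- **Rule 1.** Remove a variable $S\in\mathbf T\setminus\mathbf C$ that has no child in $\mathbf T$.
- **Rule 2.** Remove $S$ if there are a constraint $\Pr(S\mid\mathbf Z)>0$ in $\mathcal C$ and a union $\mathbf K$ of c-components of $\mathbf T$ such that $S\in\mathbf K$, $\mathbf K\cap\mathbf C=\emptyset$ and $\partial\mathbf K\subseteq\mathbf Z^+\cup\{S\}$.

**Theorem 9.** Let $\mathcal C$ be sequential and consistent. The effect of $\mathbf X$ on $\mathbf Y$ is F-identifiable wrt $\langle G,\mathbf V,\mathcal C,\mathbf W\rangle$ iff, for every c-component $\mathbf C$ of $\mathbf A$, pruning for $\mathbf C$ removes all treatments. This can be tested in time polynomial in the sizes of $G$ and $\mathcal C$.

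The theorem covers all consistent marginal constraints, including $\{\Pr(X)>0:X\in\mathbf X\}$ and $\{\Pr(\mathbf V\setminus\mathbf W)>0\}$. Its proof also shows how to compute an F-identifiable effect from $\Pr(\mathbf V)$.

Consider the graph with edges $X\to M$, $B\to M$, $M\to Y$ and $X\leftrightarrow Y$, where $M$ is functional and $\mathcal C=\{\Pr(X,M)>0\}$. The elimination theorems do not apply, because $\mathcal C$ mentions $M$. The c-components of $\mathbf A$ are $\{Y\}$, $\{M\}$ and $\{B\}$.

- For $\{Y\}$, the set $\mathbf K=\{B,M\}$ has boundary $\{X,M\}$. Rule 2 removes $M$, and Rule 1 then removes $X$.
- For $\{M\}$, Rule 1 removes $Y$, and Rule 2 removes $X$ using $\mathbf K=\{X\}$.
- For $\{B\}$, Rule 1 suffices.

The effect is therefore F-identifiable. Under $\{\Pr(B,X,Y)>0,\ \Pr(M)>0\}$ it is not, since pruning for $\{Y\}$ can remove neither $M$ nor $X$.

### 5.2 Identification Under Full Positivity

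When pruning fails, we would like to know whether stronger positivity could help. By Proposition 4, this is a question about $\mathcal C^\star$, which may contain exponentially many constraints. The next algorithm avoids listing them.

Its first step uses Theorem 13 of Chen and Darwiche [2024a]: under any positivity constraints, F-identifiability is unchanged by *eliminating* a hidden functional variable, that is, joining each of its parents to each of its children and deleting it.

**Algorithm F-ID.** Eliminate the hidden functional variables and project on $\mathbf V$. For each c-component $\mathbf C$ of $\mathbf A$, set $\mathbf T=\mathbf V$ and repeat the following steps until $\mathbf T$ is stable.

1. Restrict $\mathbf T$ to $\mathbf C$ and its ancestors within $\mathbf T$.
2. Let $\mathbf H$ be the c-component of $\mathbf T$ containing $\mathbf C$, and let $\mathbf R=\mathrm{fa}(\mathbf H)$.
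3. Replace $\mathbf T$ by $\mathbf H\cup(\mathbf T\cap\det(\mathbf R))$, and record the constraint $\Pr(\mathbf R^\circ)>0$.

Return FAIL if some final $\mathbf T$ contains a treatment. Otherwise, return the recorded constraints.

**Theorem 10.** F-ID runs in polynomial time. If it succeeds, it returns at most $|\mathbf V|^2$ constraints from $\mathcal C^\star$ under which the effect is F-identifiable. If it fails, the effect is not F-identifiable under $\mathcal C^\star$, nor under any other set of proper constraints.

When $\mathbf W=\emptyset$, F-ID is the test of Tian and Pearl [2003]. Functional variables change it by surviving Step 3 when $\mathbf R$ determines them.

To illustrate, add the edge $B\to Y$ to the previous example. For $\mathbf C=\{Y\}$, the set $\mathbf R=\{B,X,M,Y\}$ determines $M$, so the loop stops at $\{X,M,Y\}$ and F-ID fails. No proper assumption identifies this effect, although strict positivity would identify it if $M$ were not functional.

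F-ID also settles which variables need to be observed. F-identifiability under full positivity is preserved when $\mathbf V$ grows. Hence one finds an inclusion-minimal observed set by hiding variables outside $\mathbf X\cup\mathbf Y$ one at a time, keeping each change for which F-ID still succeeds.

A variable may be indispensable even when other observed variables determine it. Take $A\to X\to Y$ and $A\to M\to Y$, with $X$ and $M$ functional. F-ID succeeds when $M$ is observed, with or without $A$, and $\Pr_x(y)=\sum_m\Pr(m)\Pr(y\mid x,m)$. It fails when $A$ is observed and $M$ is hidden.

## 6 Conclusion

We reduced functional identifiability exactly to identifiability under all proper positivity constraints, and showed that the reduction can fail for improper ones. We also gave complete polynomial-time tests for sequential constraints and for full positivity. For proper constraints that are not sequential, we have the reduction and the necessary condition of Theorem 10, but no general decision procedure. Our completeness results allow the states of variables to vary, and do not address the case where these states are prescribed.

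## Appendix: Proofs

We prove Theorem 6 first, since Proposition 4 uses its construction. A *feeding path* of a functional variable $W$ is a directed path $N_0\to\dots\to N_k=W$ on which $N_0$ is the only non-functional variable. It *avoids* a set if none of $N_0,\dots,N_{k-1}$ lies in that set.

**Lemma 11.**

1. For functional $W$, the following are equivalent: $W\notin\det(\mathbf Z)$; some feeding path of $W$ avoids $\overline{\mathbf Z}$; some feeding path of $W$ avoids $\mathbf Z$.
2. Every member of $\det(\mathbf Z\cup\{S\})\setminus\det(\mathbf Z)$ is a strict descendant of $S$.
3. For each prefix $\mathbf I$ of a topological order of $G$, we have $\overline{\mathbf Z}\cap\mathbf I\subseteq\overline{\mathbf Z^\circ\cap\mathbf I}$. In particular, $\mathbf Z^\circ$ is free and has closure $\overline{\mathbf Z}$.

*Proof.* A functional variable outside $\det(\mathbf Z)$ has a parent outside $\overline{\mathbf Z}$. Repeatedly moving to such a parent gives a feeding path that avoids $\overline{\mathbf Z}$. Conversely, if a feeding path avoids $\mathbf Z$, induction along it shows that it avoids $\overline{\mathbf Z}$, so $W\notin\det(\mathbf Z)$. This proves Part 1. A variable in Part 2 therefore has a feeding path through $S$. Part 3 follows by induction along the order. ∎

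### Proof of Theorem 6

**Lemma 12.** Let $\mu$ be a strictly positive distribution on $\mathbb Z_k$, and let $m\ge1$. There are $m$ independent random elements of $\mathbb Z_k$, each with a strictly positive distribution, whose sum has distribution $\mu$.

*Proof.* Let $u$ be the uniform distribution. Let each of the last $m-1$ elements be drawn from $u$ with probability $\epsilon>0$, and be zero otherwise. Their sum is drawn from $u$ with probability $\eta=1-(1-\epsilon)^{m-1}$, and is zero otherwise. Give the first element the distribution $(\mu-\eta u)/(1-\eta)$, which is strictly positive for small $\epsilon$. ∎

**Lemma 13.** Let $\mathcal C$ be proper and $\mathbf O=\overline{\mathbf V}$. Let $\mathcal M_1,\mathcal M_2$ be BNs on $G$ that induce the same $\Pr(\mathbf O)$ and satisfy $\overline{\mathcal C}$. Then there are two functional BNs on $G$ that induce a common distribution on $\mathbf O$, satisfy $\mathcal C$, and disagree on the causal effect if $\mathcal M_1,\mathcal M_2$ do.

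*Proof.* Let $\mathbf D=\det(\mathbf V)$. These variables and their parents lie in $\mathbf O$. The first five steps make $\mathbf D$ functional, and the last step treats $\mathbf W\setminus\mathbf D$.

**First step: seeds.** We use a variant of response variables [Balke and Pearl, 1994]. Fix $D\in\mathbf D$. Form a random tuple with one independent coordinate for each distinct distribution among the CPT rows $f^1_D(\cdot\mid\mathbf p)$ and $f^2_D(\cdot\mid\mathbf p)$. Label the tuples of positive probability by the elements of a cyclic group $\mathbb Z_{k_D}$, which gives a strictly positive distribution $\mu_D$ on that group.

For $\rho\in\mathbb Z_{k_D}$, let $g^i_D(\mathbf p,\rho)$ be the coordinate of $\rho$ that belongs to $f^i_D(\cdot\mid\mathbf p)$. Then:

- If $\rho\sim\mu_D$, then $g^i_D(\mathbf p,\rho)\sim f^i_D(\cdot\mid\mathbf p)$. Hence the range of $g^i_D(\mathbf p,\cdot)$ is exactly the support of this row.
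- If $\Pr(\mathbf p)>0$, the two rows are equal, so $g^1_D(\mathbf p,\cdot)=g^2_D(\mathbf p,\cdot)$.

**Second step: shares.** A *chain* is a directed path $\pi=(N_0,\dots,N_k)$, with $k\ge0$, that ends in $\mathbf D$ and has $N_1,\dots,N_k\in\mathbf D$. Each chain ending at $D$ receives a value $r_\pi\in\mathbb Z_{k_D}$. If $N_0\in\mathbf D$, we require

$$r_\pi=\sum_{P\text{ parent of }N_0}r_{(P,\pi)}.\tag{1}$$

The chains ending at $D$ thus form a tree with root $(D)$. Its leaves are the chains that start outside $\mathbf D$, and each value is the sum of the leaves below it. We call $r_{(D)}$ the *seed* of $D$.

By Lemma 12, we can make all leaves independent and strictly positive so that each seed has distribution $\mu_D$. Let $\nu$ be the resulting distribution of the vector $\mathbf r$ of chain values. It is positive exactly on the solutions of (1).

Construct $\mathcal M'_i$ from $\mathcal M_i$ as follows. For each chain with $k\ge1$, add $r_\pi$ as a new coordinate to the state of $N_0$. A variable outside $\mathbf D$ generates its old coordinate as before, and draws its chain values independently. A variable $D\in\mathbf D$ computes its chain values and seed by (1), and sets its old coordinate to $g^i_D(\mathbf p,r_{(D)})$. All of $\mathbf D$ is now functional.

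**Third step: the distribution on $\mathbf O$.** In $\mathcal M'_i$, the probability of old coordinates $\mathbf o$ and chain values $\mathbf r$ is

$$\nu(\mathbf r)\,Q^i[\mathbf O\setminus\mathbf D](\mathbf o)\prod_{D\in\mathbf D}\mathbb 1\big[d=g^i_D(\mathbf p,r_{(D)})\big],$$

where $d$ and $\mathbf p$ are the states of $D$ and its parents in $\mathbf o$. Summing over $\mathbf r$ gives $Q^i[\mathbf O\setminus\mathbf D](\mathbf o)\prod_D f^i_D(d\mid\mathbf p)=\Pr(\mathbf o)$. So the probability is zero when $\Pr(\mathbf o)=0$, and otherwise equals

$$\nu(\mathbf r)\Pr(\mathbf o)\prod_{D\in\mathbf D}\frac{\mathbb 1\big[d=g^i_D(\mathbf p,r_{(D)})\big]}{\Pr(d\mid\mathbf p)}.\tag{2}$$

By the first step, this does not depend on $i$.

**Fourth step: the causal effect.** Extend a treatment $\mathbf x$ to a new state $(\mathbf x,\mathbf a)$ by drawing each chain value stored in $\mathbf X$ independently from its marginal under $\nu$. In the tree of any $D\notin\mathbf X$, the intervention $do(\mathbf x,\mathbf a)$ replaces the sums of some disjoint subtrees by independent values with the same distributions.

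After averaging over $\mathbf a$, the seeds of $\mathbf D\setminus\mathbf X$ are therefore still independent with distributions $\mu_D$. The old coordinates of $\mathbf Y$ then have distribution $\Pr^i_{\mathbf x}(\mathbf Y)$. The averaging weights do not depend on $i$. So if $\mathcal M_1,\mathcal M_2$ disagree under $do(\mathbf x)$, then $\mathcal M'_1,\mathcal M'_2$ disagree under some $do(\mathbf x,\mathbf a)$.

**Fifth step: positivity.** Fix $i$ and a constraint $\Pr(S\mid\mathbf Z)>0$ in $\mathcal C$. Let

$$\mathbf L=\overline{\mathbf Z\cup\{S\}},\qquad \mathbf B=\det(\mathbf Z\cup\{S\}),\qquad \mathbf B_0=\det(\mathbf Z).$$

By properness, $\mathbf L$ is the disjoint union of $\mathbf Z^\circ$, $\{S\}$ and $\mathbf B$. Call a chain *marked* if it is stored in $\mathbf Z^\circ\cup\{S\}$, or if it is the root $(D)$ for some $D\in\mathbf D\setminus\mathbf B$.

We claim that any assignment of values to the marked chains extends to a solution of (1). A marked chain $\pi$ starts outside $\mathbf B$, and every variable in $\mathbf D\setminus\mathbf B$ has a parent outside $\mathbf L$. Hence we can prepend zero or more variables outside $\mathbf L$ to $\pi$ until it becomes a leaf $\ell(\pi)$. None of the strict extensions on the way is marked.

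Changing the value of $\ell(\pi)$ thus changes $r_\pi$ by the same amount, and every other marked chain it affects is shorter than $\pi$. Setting the marked chains from longest to shortest proves the claim.

Now take $(\mathbf o,\mathbf r)$ of positive probability and any new state $(s^*,\mathbf a^*)$ of $S$. We need $(\mathbf o^*,\mathbf r^*)$ of positive probability that gives $S$ this state and leaves the new state of $\mathbf Z$ unchanged.

Give the chains stored in $\mathbf Z^\circ$ their values in $\mathbf r$, and give those stored in $S$ the values $\mathbf a^*$. By (1) and induction in topological order, this fixes all chains that start in $\mathbf B$, including the seeds. Those that start in $\mathbf B_0$ depend only on the chains stored in $\mathbf Z^\circ$, so they keep their values in $\mathbf r$.

Define old coordinates $\mathbf l$ on $\mathbf L$ as follows. Copy $\mathbf o$ on $\overline{\mathbf Z}$, give $S$ the state $s^*$, and compute each $D\in\mathbf B\setminus\mathbf B_0$ in topological order from $g^i_D$ and its now fixed seed. Each computed state has positive probability in its CPT row. Condition (i) of Definition 5, followed by condition (ii) for each such $D$, gives $\Pr(\mathbf l)>0$.

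Extend $\mathbf l$ to $\mathbf o^*$ with $\Pr(\mathbf o^*)>0$. For each $D\in\mathbf D\setminus\mathbf B$, choose a seed that produces its state in $\mathbf o^*$ from those of its parents. By the claim, all chosen values extend to a solution $\mathbf r^*$ of (1).

Every indicator in (2) equals one at $(\mathbf o^*,\mathbf r^*)$. For $\mathbf B_0$, the states, parent states and seeds are those of $(\mathbf o,\mathbf r)$. For the other variables, this holds by construction. Finally, the new state of $\mathbf Z\subseteq\mathbf Z^\circ\cup\mathbf B_0$ is unchanged. Hence $\mathcal M'_i$ satisfies the constraint.

**Sixth step: the remaining functional variables.** By Lemma 11, each $W\in\mathbf W\setminus\mathbf D$ has a feeding path that avoids $\mathbf O$. Write $W$ as a function of its parents and an independent finite noise term. Generate this term as a new coordinate of the first variable on the path, and copy it along the path up to the parent of $W$.

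Doing this for all such $W$ makes them functional, since copying is deterministic. Only variables outside $\mathbf O$ gain coordinates. The distribution of $\mathbf O$ is unchanged, with or without an intervention on $\mathbf X$. ∎

*Proof of Theorem 6.* Lemma 13 shows that an effect that is unidentifiable wrt $\langle G,\overline{\mathbf V},\overline{\mathcal C}\rangle$ is not F-identifiable.

Conversely, take two functional BNs that satisfy $\mathcal C$, agree on $\Pr(\mathbf V)$, and disagree on the effect. Following Chen and Darwiche [2024a], go through $\overline{\mathbf V}\setminus\mathbf V$ in topological order. Replace the state of each variable by the tuple of its parents' states, and let its children recover its old state from this tuple. This preserves functionality, $\Pr(\mathbf V)$ and the effect.

Now $\overline{\mathbf V}$ is the same function of $\mathbf V$ in both BNs, so they agree on $\Pr(\overline{\mathbf V})$. They satisfy condition (i) because $\overline{\mathbf Z}$ is a function of $\mathbf Z$. They satisfy condition (ii) because each $D_i$ is a function of its parents. So the effect is unidentifiable wrt $\langle G,\overline{\mathbf V},\overline{\mathcal C}\rangle$.

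Finally, let $\Pr(S\mid\mathbf Z)>0$ be proper and forward, so that $S\notin\overline{\mathbf Z}$. Then $\overline{\mathbf Z}$ contains no descendant of $S$. Indeed, the earliest one would lie in $\det(\mathbf Z)$, and so would have a parent in $\overline{\mathbf Z}$ that is $S$ or an earlier descendant. Each $D_i$ descends from $S$ by Lemma 11, so $\mathbf Z_i$ contains no descendant of $D_i$. The Markov property gives $\Pr(d_i\mid\mathbf z_i)=\Pr(d_i\mid\mathbf p_i)$, which implies (ii). ∎

### Proof of Proposition 4

For Part 1, a BN with strictly positive CPTs satisfies $\overline{\mathcal C}$. Apply Lemma 13 to two copies of it.

For Part 2, consider a forward constraint. If $S\in\overline{\mathbf Z}$, then $S$ is a function of $\mathbf Z$, and the constraint is improper and inconsistent. Otherwise it is proper by Lemma 11(2), hence consistent.

If $\mathbf S$ is free, so are its subsets, and the pieces of $\Pr(\mathbf S)>0$ are proper. If $\mathbf S$ is not free, one of its members is a function of the others, so $\Pr(\mathbf S)>0$ is impossible.

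For Part 3, $\Pr(S\mid\mathbf Z)>0$ is equivalent to $\Pr(S\mid\mathbf Z^\circ)>0$ in a functional BN. Since $\mathcal C^\star$ contains $\Pr(\mathbf Z^\circ)>0$, under $\mathcal C^\star$ it is equivalent to $\Pr(\mathbf Z^\circ,S)>0$. This belongs to $\mathcal C^\star$ if the constraint is proper, and is impossible otherwise. ∎

### Proof of Theorem 9

The constraints are proper by Proposition 4, so Theorem 6 applies. The variables of $\overline{\mathbf Z}\setminus\mathbf Z^+$ come after $S$ and have all their parents in $\overline{\mathbf Z}$. In any BN, $\Pr(S,\overline{\mathbf Z})$ is thus the product of $\Pr(S,\mathbf Z^+)$ with their CPTs, which do not mention $S$. Hence $\Pr(S\mid\overline{\mathbf Z})>0$ is equivalent to $\Pr(S\mid\mathbf Z^+)>0$.

It therefore suffices to consider arbitrary BNs with observed variables $\mathbf O$ and constraints $\Pr(S\mid\mathbf Z^+)>0$. Both directions below hold for any run of pruning, so the verdict does not depend on the order in which rules are applied.

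#### Soundness

Fix a BN that satisfies the constraints, and a run $\mathbf O=\mathbf T_0\supset\dots\supset\mathbf T_m$ of pruning for $\mathbf C$. Let $S_j$ be the variable removed from $\mathbf T_{j-1}$. Let $\mathbf H_j$ be the c-component of $\mathbf T_j$ containing $\mathbf C$, so $\mathbf H_j\subseteq\mathbf H_{j-1}$. Prefixes refer to the fixed order, restricted to $\mathbf O$.

**Lemma 14.** Let $\mathbf I$ be a prefix, let $\mathbf T_j\cap\mathbf I\subseteq\mathbf E\subseteq\mathbf T_j$, and suppose $Q[\mathbf E](\mathbf o)>0$. Then $Q[\mathbf E\cup\mathbf I](\mathbf o')>0$ for some $\mathbf o'$ that agrees with $\mathbf o$ on $\mathrm{fa}(\mathbf H_j)$.

*Proof.* We use induction on $j+|\mathbf I|$. If $j=0$, then $\mathbf I\subseteq\mathbf E$ and we take $\mathbf o'=\mathbf o$. Let $j>0$ and $S=S_j$. If $S\notin\mathbf I$, apply the hypothesis to $(j-1,\mathbf I,\mathbf E)$.

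If $S\in\mathbf I$, it suffices to find $\mathbf w$ that agrees with $\mathbf o$ on $\mathrm{fa}(\mathbf H_j)$ and has $Q[\mathbf E\cup\{S\}](\mathbf w)>0$. We can then apply the hypothesis to $(j-1,\mathbf I,\mathbf E\cup\{S\})$.

If Rule 1 removed $S$, then $S\notin\mathrm{fa}(\mathbf H_j)$. By (Q3), changing only the state of $S$ gives such a $\mathbf w$.

Suppose Rule 2 removed $S$ using $\mathbf K$ and $\mathbf Z$. Let $\mathbf I'$ be the prefix strictly before $S$. The hypothesis for $(j,\mathbf I',\mathbf E)$ gives $\mathbf o_1$ that agrees with $\mathbf o$ on $\mathrm{fa}(\mathbf H_j)$ and has $Q[\mathbf E\cup\mathbf I'](\mathbf o_1)>0$.

By (Q2) and (Q3), the state of $\mathbf Z^+\subseteq\mathbf I'$ in $\mathbf o_1$ has positive probability. The constraint then gives $\mathbf o_2$ with $\Pr(\mathbf o_2)>0$ that agrees with $\mathbf o_1$ on $\mathbf Z^+\cup\{S\}$, and hence on $\partial\mathbf K$.

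Let $\mathbf w$ equal $\mathbf o_2$ on $\mathrm{fa}(\mathbf K)$ and $\mathbf o_1$ elsewhere. It agrees with $\mathbf o_1$ on $\mathrm{fa}(\mathbf T_{j-1}\setminus\mathbf K)$, which contains $\mathrm{fa}(\mathbf H_j)$. By (Q1), (Q2) and (Q4),

$$Q[\mathbf E\cup\{S\}](\mathbf w)=Q[(\mathbf E\cup\{S\})\cap\mathbf K](\mathbf o_2)\;Q[\mathbf E\setminus\mathbf K](\mathbf o_1)>0.\qquad∎$$

We next describe how c-factors are computed. Let $\mathbf H$ be a c-component of a set $\mathbf J$. Let $\mathbf I$ be a prefix whose last variable is in $\mathbf H$, and let $\mathbf I'$ be $\mathbf I$ without that variable. By (Q4), wherever the denominator is positive,

$$Q[\mathbf H\cap\mathbf I]=Q[\mathbf H\cap\mathbf I']\,\frac{Q[\mathbf J\cap\mathbf I]}{Q[\mathbf J\cap\mathbf I']}.\tag{3}$$

Call an entry $Q[\mathbf T](\mathbf o)$ *derivable* if it can be obtained from the entries $Q[\mathbf I]=\Pr(\mathbf I)$ of prefixes by repeating four operations:

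- copying an entry by (Q1);
- inferring a zero from a zero by (Q2);
- summing entries by (Q3);
- applying (3) with a positive denominator.

These operations are valid in every BN. Hence $\Pr(\mathbf O)$ determines which entries are derivable and what their values are.

**Lemma 15.** For each $j$ and each prefix $\mathbf I$, the entry $Q[\mathbf H_j\cap\mathbf I](\mathbf o)$ is derivable whenever $Q[(\mathbf T_j\setminus\mathbf H_j)\cap\mathbf I](\mathbf o)>0$.

*Proof.* We use induction on $j$ and then on $|\mathbf I|$. The empty prefix is trivial. Let $N$ be the last variable of $\mathbf I$, and let $\mathbf I'=\mathbf I\setminus\{N\}$. By (Q2) and the hypothesis, $Q[\mathbf H_j\cap\mathbf I'](\mathbf o)$ is derivable. We are done if $N\notin\mathbf H_j$ or if this entry is zero.

Otherwise, $Q[\mathbf T_j\cap\mathbf I'](\mathbf o)>0$ by (Q4). By Lemma 14 and (Q1), we may replace $\mathbf o$ by an instantiation with $Q[\mathbf I'](\mathbf o)>0$.

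Apply (3) with $\mathbf H=\mathbf H_j$, taking $\mathbf J=\mathbf O$ if $j=0$ and $\mathbf J=\mathbf H_{j-1}\setminus\{S_j\}$ otherwise. The denominator is positive by (Q2). It remains to derive $Q[\mathbf J\cap\mathbf I^*](\mathbf o)$ for $\mathbf I^*\in\{\mathbf I,\mathbf I'\}$, which is immediate for $j=0$.

For $j>0$, the set $(\mathbf T_{j-1}\setminus\mathbf H_{j-1})\cap\mathbf I^*$ is contained in $\mathbf I'$, so its c-factor is positive at $\mathbf o$. If $S_j\notin\mathbf H_{j-1}\cap\mathbf I^*$, the hypothesis for $j-1$ gives the required entry.

Otherwise $S_j$ was removed by Rule 1, so that c-factor does not depend on the state of $S_j$. The hypothesis then derives $Q[\mathbf H_{j-1}\cap\mathbf I^*]$ for every state of $S_j$, and we sum by (Q3). ∎

Suppose pruning removes all treatments for every $\mathbf C$. Since Rule 1 no longer applies, every variable of $\mathbf T_m$ reaches $\mathbf C$ by a directed path within $\mathbf T_m$. Thus $\mathbf T_m\subseteq\mathbf A$ and $\mathbf H_m=\mathbf C$. By Lemma 15 and (Q2), $Q[\mathbf C](\mathbf o)$ is derivable whenever $Q[\mathbf A](\mathbf o)>0$.

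Let $\widehat Q[\mathbf C]$ equal $Q[\mathbf C]$ on derivable entries and zero elsewhere. Then $Q[\mathbf A]=\prod_{\mathbf C}\widehat Q[\mathbf C]$ everywhere. Where the left side is positive, all factors are derivable. Where it is zero, some $Q[\mathbf C]$ is zero, and so is $\widehat Q[\mathbf C]$. By (Q5),

$$\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf A\setminus\mathbf Y}\prod_{\mathbf C}\widehat Q[\mathbf C],$$

which depends only on $\Pr(\mathbf O)$. To evaluate it from $\Pr(\mathbf V)$ in a functional BN, represent each variable of $\mathbf O\setminus\mathbf V$ by the tuple of its parents, as in the proof of Theorem 6.

#### Completeness

Suppose pruning for $\mathbf C$ ends at a set $\mathbf T$ that contains a treatment. Let $\mathbf H$ be the c-component of $\mathbf T$ containing $\mathbf C$. Again, every variable of $\mathbf T$ reaches $\mathbf C$ by a directed path within $\mathbf T$.

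We build two parity models in the style of Shpitser and Pearl [2006]. It suffices to build them on the projection, with independent hidden bits on bidirected edges. They transfer to $G$ by letting hidden variables generate those bits and carry copies along the paths that define the projected edges. All sums of bits are modulo 2.

**States.** For each directed edge whose head is in $\mathbf T$, its tail stores one bit. Each $N\in\mathbf C$ also stores an output bit $\omega_N$. Thus every variable of $\mathbf T$ stores at least one bit.

For a variable outside $\mathbf T$, we admit as states only those vectors whose edge bits sum to zero. We add one unconstrained bit so that it has at least two states. Every state space is then a vector space over $\mathbb Z_2$.

For $N\in\mathbf T$, let $\delta_N$ be the sum of the bits stored in $N$ and the bits on directed edges into $N$. Write $\delta_{\mathbf K}=\sum_{N\in\mathbf K}\delta_N$ and $\omega=\sum_{N\in\mathbf C}\omega_N$. In $\delta_{\mathbf T}$, edges within $\mathbf T$ are counted twice, and the edges leaving any other variable sum to zero. Therefore

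$$\delta_{\mathbf T}=\omega.\tag{4}$$

**The two BNs.** Each bidirected edge within $\mathbf T$ carries a uniform hidden bit. One fixed member of $\mathbf C$ also has a private noise bit with distribution $p$, where $p(1)=1/4$. In both BNs, the variables outside $\mathbf T$ are uniform and independent.

In $\mathcal M_1$, each $N\in\mathbf T$ chooses its state uniformly, subject to $\delta_N$ being the sum of its hidden bits and its noise bit, if it has one.

In $\mathcal M_2$, only the mechanisms of $\mathbf H$ differ. Its members draw their edge bits uniformly. Each $N\in\mathbf C$ sets $\omega_N$ to the sum of its hidden bits on edges within $\mathbf C$ and its noise bit, if it has one.

On a connected graph with independent uniform edge bits, the vector of sums at the nodes is uniform over the vectors of even parity. Hence

$$\Pr\nolimits^1(\mathbf o)\propto p(\delta_{\mathbf H})\prod_{\mathbf J\ne\mathbf H}\mathbb 1[\delta_{\mathbf J}=0],\qquad \Pr\nolimits^2(\mathbf o)\propto p(\omega)\prod_{\mathbf J\ne\mathbf H}\mathbb 1[\delta_{\mathbf J}=0],$$

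where $\mathbf J$ ranges over the c-components of $\mathbf T$. By (4), the two distributions are equal.

**The constraints hold.** The common support is the subspace defined by $\delta_{\mathbf J}=0$ for $\mathbf J\neq\mathbf H$. The linear forms that vanish on it are the $\delta_{\mathbf K}$, where $\mathbf K$ is a union of c-components other than $\mathbf H$.

Such a form depends on exactly the variables in $\partial\mathbf K$:

- It depends on $N\in\mathbf K$ iff $N$ has a child in $\mathbf T\setminus\mathbf K$.
- It depends on $N\in\mathbf T\setminus\mathbf K$ iff $N$ has a child in $\mathbf K$.
- It depends on $N\notin\mathbf T$ iff $N$ has children in both sets, by the parity restriction on its states.

Suppose $\Pr(S\mid\mathbf Z^+)>0$ fails. Then the projection of the support on $(S,\mathbf Z^+)$ omits some vector $(s,\mathbf 0)$. So some linear form in these variables vanishes on the support and depends on $S$. This gives $\mathbf K$ with $S\in\partial\mathbf K\subseteq\mathbf Z^+\cup\{S\}$.

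If $S\in\mathbf K$, then Rule 2 applies, a contradiction. Otherwise $S$ has a child in $\mathbf K$. Follow a directed path within $\mathbf T$ from this child to $\mathbf C$. Its last node in $\mathbf K$ belongs to $\partial\mathbf K$ and comes after $S$, again a contradiction.

**The effects differ.** Since $\mathbf C$ contains no treatment, $\Pr^2_{\mathbf x}(\omega=1)=1/4$ for every $\mathbf x$.

Choose a directed path within $\mathbf T$ from a treatment to some $N\in\mathbf C$ that contains no other treatment. Flip the bits on its edges and flip $\omega_N$. This preserves $\delta_{N'}$ for every $N'\in\mathbf T\setminus\mathbf X$, flips $\omega$, and changes $\mathbf x$ to some $\mathbf x'$. Hence $\Pr^1_{\mathbf x'}(\omega=1)=\Pr^1_{\mathbf x}(\omega=0)$. So the two BNs disagree on the distribution of $\omega$ under $do(\mathbf x)$ or under $do(\mathbf x')$.

It remains to carry this difference to $\mathbf Y$. For each $N\in\mathbf C$, choose a directed path within $\mathbf A$ to $\mathbf Y$, possibly of length zero. Relay $\omega_N$ along it through new bits, each copying its predecessor with independent error probability $1/4$.

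Given the old coordinates, the new bits have the same strictly positive distribution in both BNs. The observational agreement and the constraints are therefore preserved. Under any intervention on $\mathbf X$, the bits at the ends of these paths sum to $\omega$ plus an independent bit, which equals one with a fixed probability below $1/2$. The two BNs thus disagree on the effect of $\mathbf X$ on $\mathbf Y$.

#### Complexity

To test Rule 2 for a constraint on $S\in\mathbf T$, link $N,N'\in\mathbf T$ if they share a bidirected edge or if $\mathrm{fa}(\{N\})\cap\mathrm{fa}(\{N'\})\not\subseteq\mathbf Z^+\cup\{S\}$. A set $\mathbf K$ is a union of c-components with $\partial\mathbf K\subseteq\mathbf Z^+\cup\{S\}$ iff no link leaves it. So the rule applies iff $S$ is not connected to $\mathbf C$ by links. There are at most $|\mathbf O|$ runs, each with at most $|\mathbf O|$ removals. ∎

### Proof of Proposition 7

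Take edges $X\to M\to Y$ and $X\leftrightarrow M$, with $Y$ functional and the improper constraint $\Pr(M\mid Y)>0$. It is consistent, as we can make $M$ uniform and $Y$ constant.

In any functional BN that satisfies it, take $y$ with $\Pr(y)>0$. Every state of $M$ occurs together with $y$, so the function of $Y$ is constant. Hence $\Pr_x(Y)=\Pr(Y)$, and the effect is F-identifiable.

Here $\overline{\mathbf V}=\mathbf V$. Pruning for $\{M\}$ can never remove $X$, so by Theorem 9 with $\mathbf W=\emptyset$, the effect is unidentifiable even under strict positivity. ∎

### Proof of Theorem 10

Eliminating hidden functional variables changes feeding paths only by deleting those variables from them. By Lemma 11(1), the free subsets of $\mathbf V$ are unchanged. We may therefore assume $\mathbf W\subseteq\mathbf V=\mathbf O$.

Fix a topological order, so that $\mathcal C^\star$ is sequential. We show that the loop for $\mathbf C$ is a complete run of pruning under $\mathcal C^\star$ that uses only recorded constraints.

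**Each removal follows a rule.** Step 1 consists of applications of Rule 1. For Step 3, let $\mathbf K=\mathbf T\setminus(\mathbf H\cup\det(\mathbf R))$. Members of $\det(\mathbf R)$ have only observed parents and hence no bidirected edges. So $\mathbf K$ is a union of c-components disjoint from $\mathbf C$. Moreover, $\mathrm{fa}(\mathbf T\setminus\mathbf K)\subseteq\overline{\mathbf R}$.

Let $S$ be the last variable of $\mathbf K$. If it has no child in $\mathbf T$, Rule 1 removes it. Otherwise that child is in $\mathbf T\setminus\mathbf K$, so $S\in\overline{\mathbf R}\setminus\det(\mathbf R)=\mathbf R^\circ$.

Let $\mathbf Z$ be the members of $\mathbf R^\circ$ before $S$. Then $\Pr(S\mid\mathbf Z)>0$ is a piece of the recorded constraint. Every member of $\partial\mathbf K\setminus\{S\}$ lies in $\overline{\mathbf R}$ and precedes $S$, so it lies in $\mathbf Z^+$ by Lemma 11(3). Rule 2 thus removes $S$. Neither $\mathbf H$ nor $\mathbf R$ changes, and we repeat until $\mathbf K$ is empty.

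**No rule applies at the end.** Rule 1 does not apply because Step 1 leaves $\mathbf T$ unchanged. Also $\mathbf T\subseteq\mathbf H\cup\det(\mathbf R)$.

Observe that any $P\in\det(\mathbf R)$ with a child in $\mathbf T$ is itself in $\mathbf T$. Step 1 cannot remove it while keeping its child. Step 3 cannot have removed it, because $\mathbf R$, and hence $\det(\mathbf R)$, only shrinks during the loop.

Suppose Rule 2 applied with a set $\mathbf K$ and a proper constraint $\Pr(S\mid\mathbf Z)>0$. Then $\mathbf K\subseteq\det(\mathbf R)$. We show by induction along the order that every $N\in\mathbf K$, up to and including $S$, lies in $\overline{\mathbf Z}$.

Let $P$ be a parent of $N$, so $P\in\mathbf R\cup\det(\mathbf R)$ and $P\neq S$. If $P\in\mathbf K$, the hypothesis gives $P\in\overline{\mathbf Z}$. Otherwise $P\in\mathrm{fa}(\mathbf H)$ or, by the observation, $P\in\mathbf T\setminus\mathbf K$. In both cases $P\in\partial\mathbf K\setminus\{S\}\subseteq\overline{\mathbf Z}$. Since $N$ is functional, $N\in\overline{\mathbf Z}$. In particular $S\in\overline{\mathbf Z}$, contradicting properness.

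**Conclusion.** If F-ID succeeds, apply Theorem 9 to the recorded constraints, which belong to $\mathcal C^\star$ because bases are free. If it fails, Theorem 9 gives two functional BNs that satisfy $\mathcal C^\star$, agree on $\Pr(\mathbf V)$, and disagree on the effect. By Proposition 4, they satisfy every proper constraint.

There are at most $|\mathbf V|$ loops, each with at most $|\mathbf V|$ rounds, and each round takes polynomial time and records one constraint. ∎
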